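\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{A Threshold Proof of the Private Entropy Lower Bound\\ for Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the lower bound of Kalinin and Pagh on the private randomness needed for differential privacy: releasing a statistic of sensitivity $C$ with error $\alpha$ takes private entropy $\Omega(C/(\varepsilon\alpha))$, however much public randomness is available.
The proof follows a single number, the probability that the output exceeds a fixed threshold.
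Accuracy makes this number rise from $1/4$ to $3/4$ as the input grows, privacy makes the rise slow, and every input along the way has entropy bounded away from zero.
This gives the theorem in its full parameter range, with explicit constants.
Thresholds also give a short proof of Kalinin and Pagh's upper bound for the dithered Laplace mechanism.
That proof saves a logarithmic factor, which shows that the lower bound is tight.
\end{abstract}

\section{Introduction}

Useful differentially private algorithms are randomized, and their guarantees depend on random bits that the adversary cannot see.
Secret bits cost more to produce than public ones, so it makes sense to count the two kinds separately.
\citet{kp2026} do so for their dithered Gaussian and Laplace mechanisms, which round a noisy value to a publicly shifted grid.
A coarser grid gives a larger error but needs less private entropy.

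The theorem in the main text of their paper (Theorem~4) says that every mechanism faces such a trade-off: error $\alpha$ under sensitivity $C$ forces private entropy $\Omega(C/(\varepsilon\alpha))$.
Their proof, the only one we know of, describes the global structure of a low-entropy mechanism.
It assigns a dominant output to most inputs, builds a graph on those inputs, and counts its components and the gaps between them.

\paragraph{Our contributions.}
We prove the same theorem by looking at one bit of the output (Theorem~\ref{thm:lower}).
The proof takes three paragraphs.
Beyond the definitions, it uses only Markov's inequality and the fact that applying a function cannot increase entropy.
Both unspecified constants in the original statement can be taken to be $1/25$.

As a complement, we reprove their other theorem, the upper bound for the dithered Laplace mechanism \citep[Theorem~9]{kp2026}, and remove its logarithmic factor (Theorem~\ref{thm:upper}).
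The two proofs are independent of each other, and neither uses a lemma from that paper.

\subsection{Related work}

\paragraph{Randomness complexity.}
\citet{csv2025} showed that $d$ counting queries can be answered privately with $\log_2 d+O(1)$ random bits in expectation, and that about this many are necessary when the privacy parameters are small.
\citet{ghentiyala2025} gave an efficient mechanism with low randomness, and \citet{gkkm2026} achieved error $O(d/\varepsilon)$ with $O(\log d)$ bits.
These results count all random bits.
We follow \citet{kp2026} in counting only the private entropy, which can be far below one bit.

\paragraph{Replicability.}
The pattern of our lower bound proof comes from the sample lower bound for the replicable coin problem of \citet[Lemma~7.2 in the arXiv version]{ilps2022}.
They fix the shared random string and view the acceptance probability as a function of the coin's bias.
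This function must go from small to large and has bounded derivative, so it lies between $1/3$ and $2/3$ on a long interval.
We apply that idea to a threshold event, with the usual group-privacy iteration \citep{dr2014} in place of the derivative bound.

\paragraph{Dithered quantization.}
The entropy of a dithered quantizer is a classical subject; \citet{zf1992} express it as a mutual information.
The integral appearing in our upper bound is known as the cumulative paired entropy \citep{kmd2016}.
We prove the estimate we need directly, and claim no priority for it as a fact about quantizers.

\section{Background}\label{sec:background}

We first fix the model and then recall the dithered mechanisms, which are needed only for the upper bound.

\paragraph{Differential privacy.}
A mechanism $\M$ is $(\varepsilon,\delta)$-differentially private if
\[
\Pr[\M(X')\in S]\le e^{\varepsilon}\Pr[\M(X)\in S]+\delta
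\]
for all neighboring inputs $X,X'$ and all events $S$.
It is $\varepsilon$-differentially private if this holds with $\delta=0$.
For inputs in $\ZZ$, privacy \emph{under sensitivity $C\in\mathbb{N}$} means that integers at distance at most $C$ are neighbors.

\paragraph{Randomness complexity.}
A mechanism has public randomness $U$ and independent private randomness $R$.
We write $\M_U$ for the mechanism with $U$ fixed, and $H(\M_U(z))$ for the Shannon entropy of its output over $R$, in bits.
The \emph{private entropy} on input $z$ is $\E_U[H(\M_U(z))]$.
A bit with mean $p$ has entropy $h_2(p)=-p\log_2p-(1-p)\log_2(1-p)$.
For $p\in[1/4,3/4]$ this is at least $h_2(1/4)=0.811\ldots>4/5$.

\paragraph{Dithered mechanisms.}
Let $f$ map datasets to $\RR^d$, with sensitivity $\Delta_1(f)=\sup\|f(X)-f(X')\|_1$ over neighboring datasets.
Given a grid width $\xi>0$, the mechanisms of \citet{kp2026} release $\xi(Z+\gamma)$, where
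\begin{equation}\label{eq:dither}
Z_i=\left\lfloor\frac{f(X)_i+y_i}{\xi}-\gamma_i+\frac12\right\rfloor,
\qquad \gamma_i=(ai+b)\bmod 1 .
\end{equation}
The public pair $U=(a,b)$ is uniform on $[0,1)^2$, so each $\gamma_i$ is uniform on $[0,1)$.
The private noise $y$ has independent coordinates.
They are $\mathrm{Laplace}(\lambda)$ in the \emph{dithered Laplace mechanism} and $\mathcal N(0,\sigma^2)$ in the \emph{dithered Gaussian mechanism}.
Releasing $f(X)+y$ with Laplace noise of scale $\lambda=\Delta_1(f)/\varepsilon$ is $\varepsilon$-differentially private, and so is releasing any fixed function of it \citep{dr2014}.

\section{Threshold Argument}

\paragraph{Conceptual description.}
Run the mechanism on the inputs $0,C,2C,\dots$ until the input passes $2\alpha$, and ask each time whether the output exceeds $\alpha$.
By accuracy, for a constant fraction of the values of $U$, the probability of ``yes'' starts at most $1/4$ and ends at least $3/4$.
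Under pure differential privacy each step multiplies this probability by at most $e^\varepsilon$.
Since $e<3$, tripling it takes more than $1/\varepsilon$ steps.
So on about $1/\varepsilon$ of the roughly $2\alpha/C$ inputs, the answer is a coin flip with bias between $1/4$ and $3/4$.
The ratio of these two counts is the lower bound.
To allow $\delta>0$, we add a small constant to the probability before tracking its growth.

\paragraph{Lower bound.}
The following is Theorem~4 of \citet{kp2026}, with their constants set to $c=c_0=1/25$.

\begin{restatable}{theorem}{lowerbound}\label{thm:lower}
Let $\varepsilon\in(0,1)$, $\delta\le\varepsilon/25$, $\beta\in(0,\frac1{10})$, and $C,\alpha\in\mathbb{N}$.
Let $\M_U:\ZZ\to\ZZ$ be $(\varepsilon,\delta)$-differentially private under sensitivity $C$ for each value of $U$, and assume that $\Pr_{U,R}[|\M_U(z)-z|>\alpha]\le\beta$ for all $z\in\ZZ$.
Then some $z\in\ZZ$ satisfies
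\[
\E_U\big[H(\M_U(z))\big]\ \ge\ \frac{C}{25\,\varepsilon\alpha}.
\]
\end{restatable}

Appendix~\ref{app:lower} contains the complete proof.
It shares two steps with the original one: Markov's inequality over $U$, and iterating the privacy inequality.
The other steps of the original proof are no longer needed.
These are a preliminary packing argument for $\alpha=\Omega(C/\varepsilon)$, the extraction of dominant outputs and the proof that nearby ones agree, the graph on low-entropy inputs, separate bounds for its large and small components, and a limit over growing input ranges.
Our proof uses accuracy at only two inputs, and finds the hard input among the multiples of $C$ in $(0,2\alpha]$.

\paragraph{Randomness complexity of dithering.}
One threshold bit bounds the entropy of the output from below.
All threshold bits together determine the output, so the sum of their entropies bounds it from above.
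Averaging over the dither turns this sum into an integral and gives the next lemma.

\begin{restatable}{lemma}{entropybound}\label{lem:entropy}
For every input and every $\xi>0$, the private entropy of the dithered Laplace mechanism is at most $6d\lambda/\xi$, and that of the dithered Gaussian mechanism is at most $6d\sigma/\xi$.
\end{restatable}

The proof is in Appendix~\ref{app:upper}.
In the Gaussian case, the lemma sharpens the bound $O(\frac{d\sigma}{\xi}\log\frac{\xi}{\sigma})$ that \citet[Lemma~3]{kp2026} obtain as $\sigma/\xi\to0$.

\paragraph{Dithered Laplace mechanism.}
Choosing the grid width equal to the permitted error gives the upper bound.

\begin{restatable}{theorem}{upperbound}\label{thm:upper}
Let $f$ take values in $\RR^d$ with $0<\Delta_1(f)<\infty$, and let $\varepsilon>0$, $\beta\in(0,1)$, and $\alpha\ge2\Delta_1(f)\ln(d/\beta)/\varepsilon$.
With $\lambda=\Delta_1(f)/\varepsilon$ and $\xi=\alpha$, the dithered Laplace mechanism is $\varepsilon$-differentially private for each value of $U$.
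On every input, its $\ell_\infty$-error exceeds $\alpha$ with probability at most $\beta$, and its private entropy is at most
\[
\frac{6\,d\,\Delta_1(f)}{\varepsilon\alpha}.
\]
\end{restatable}

Theorem~9 of \citet{kp2026} has an additional factor $\log(\alpha\varepsilon/\Delta_1(f))$.
Without that factor, the upper and lower bounds meet.
Take $d=1$ and $f(z)=z$ under sensitivity $C$, let $\alpha$ be an integer, and round the output to the nearest integer.
Rounding preserves privacy, does not increase entropy, and maps $[z-\alpha,z+\alpha]$ into itself.
Hence, in the setting of Theorem~\ref{thm:lower}, the least achievable worst-case private entropy is $\Theta(C/(\varepsilon\alpha))$ whenever $\alpha\ge2C\ln(1/\beta)/\varepsilon$.

\section{Conclusion and Future Directions}

For a single statistic, one comparison of the output with a threshold already accounts for the necessary private entropy, up to a constant factor, throughout the range where the upper bound applies.
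We have not determined the best constant.
Like the original, our lower bound is one-dimensional, so it does not decide how the optimal private entropy depends on $d$.

\appendix

\section{Lower Bound}\label{app:lower}

\lowerbound*

\begin{proof}
Let $n=\lfloor2\alpha/C\rfloor$ and $p_j=\Pr_R[\M_U(jC)>\alpha]$, which is a function of $U$.
Since $(n+1)C>2\alpha$, accuracy at the inputs $0$ and $(n+1)C$ gives $\E_U[p_0]\le\beta$ and $\E_U[1-p_{n+1}]\le\beta$.
By Markov's inequality, with probability at least $1-8\beta>1/5$ over $U$ we have both $p_0\le1/4$ and $p_{n+1}\ge3/4$.

Fix such a $U$, and let $s$ be the largest index in $\{0,\dots,n\}$ with $p_s\le1/4$.
Privacy gives $p_{j+1}\le e^\varepsilon p_j+\delta$, and $\delta\le(e^\varepsilon-1)/25$, so
\[
p_{j+1}+\tfrac1{25}\ \le\ e^\varepsilon\big(p_j+\tfrac1{25}\big).
\]
Thus each of the indices $j=s+1,\dots,s+\lfloor1/\varepsilon\rfloor$ satisfies
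\[
p_j\ \le\ e\big(\tfrac14+\tfrac1{25}\big)-\tfrac1{25}\ =\ 0.748\ldots\ <\ \tfrac34 .
\]
In particular none of these consecutive indices is $n+1$, so they all lie in $\{1,\dots,n\}$.
By the choice of $s$, they also satisfy $p_j>1/4$.

The output determines whether it exceeds $\alpha$, so each of these indices has $H(\M_U(jC))\ge h_2(p_j)>4/5$.
Entropy is nonnegative for all other $j$ and $U$, and therefore
\[
\sum_{j=1}^{n}\E_U\big[H(\M_U(jC))\big]
\ \ge\ \frac15\cdot\frac45\cdot\Big\lfloor\frac1\varepsilon\Big\rfloor
\ \ge\ \frac{2}{25\,\varepsilon}.
\]
The sum is positive and has at most $2\alpha/C$ terms, so one of them is at least $C/(25\,\varepsilon\alpha)$.
\end{proof}

\section{Properties of the Dithered Mechanisms}\label{app:upper}

This appendix proves the two upper bounds. It is not used in the proof of Theorem~\ref{thm:lower}.

\entropybound*

\begin{proof}
By subadditivity of entropy it suffices to treat one coordinate, so we drop the index $i$.
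Let $F$ be the distribution function of the noise $y$.
Fix $U$ and put $t_k=\xi(k+\gamma+\frac12)-f(X)$ for $k\in\ZZ$.
By~\eqref{eq:dither}, $Z\le k$ exactly when $y<t_k$, so the bit $\mathbf 1[Z\le k]$ has entropy $h_2(F(t_k))$.
These bits determine $Z$, and subadditivity gives
\[
H(Z)\ \le\ \sum_{k\in\ZZ}h_2(F(t_k)).
\]
(For the infinite sum, apply subadditivity to $Z$ clipped to $[-K,K]$, which finitely many bits determine. Its entropy includes the terms $|k|<K$ of the series defining $H(Z)$; now let $K\to\infty$.)
As $k$ ranges over $\ZZ$ and $\gamma$ over $[0,1)$, the point $t_k$ covers $\RR$ exactly once.
All terms are nonnegative and $y$ is symmetric, so
\[
\E_U[H(Z)]\ \le\ \frac1\xi\int_{\RR}h_2(F(t))\,dt
\ =\ \frac2\xi\int_0^\infty h_2\big(\Pr[y>t]\big)\,dt
\ \le\ \frac4\xi\int_0^\infty\sqrt{\Pr[y>t]}\,dt .
\]
The last step uses $h_2(p)\le p\log_2(e/p)\le2\sqrt p$, where the second inequality follows from $\ln v\le v/e$ at $v=\sqrt{e/p}$.
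For Laplace noise, $\Pr[y>t]=\frac12e^{-t/\lambda}$, and the right-hand side equals $4\sqrt2\,\lambda/\xi<6\lambda/\xi$.
For Gaussian noise, $\Pr[y>t]\le\frac12e^{-t^2/(2\sigma^2)}$, and it is at most $2\sqrt{2\pi}\,\sigma/\xi<6\sigma/\xi$.
\end{proof}

\upperbound*

\begin{proof}
For fixed $U$ the output is a function of $f(X)+y$, so it is $\varepsilon$-differentially private.
Rounding moves each coordinate by at most $\xi/2=\alpha/2$.
An error above $\alpha$ therefore requires $\|y\|_\infty>\alpha/2$, which has probability at most $d\,e^{-\alpha/(2\lambda)}\le\beta$.
The entropy bound is Lemma~\ref{lem:entropy} with $\lambda/\xi=\Delta_1(f)/(\varepsilon\alpha)$.
\end{proof}

\end{document}
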